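# A Short Analysis of Randomized Rounding for Single-Path Routing of Time-Varying Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the problem of fixing one path per demand, in a network with equal link capacities, so as to minimize the maximum link load averaged over $K$ traffic profiles. Kashyap, Bhattacharjee, La, Shayman and Tabatabaee bound the approximation ratio of randomized rounding on $N$ nodes by $O(\log(KN)/\log\log(KN))$, with any fixed probability $p<1$. We give a short proof that uses no Chernoff bound or exponential moment. It consists of a one-line recursion for the expected overflow of a link, followed by Markov's inequality.**

**The same proof gives the better ratio $O(\log N/\log\log N)$, for any number of profiles. The guarantee holds on every instance relative to the optimal single-path routing. It holds relative to the optimal multi-path routing when the multi-path cost is at least a constant fraction of the average largest demand. An example shows that this second comparison is false without some such condition.**

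Keywords: Unsplittable flow, Randomized rounding, Congestion minimization, Traffic profiles.

## I. Introduction

Traffic in a backbone network changes over the day, but an operator may wish neither to reroute demands nor to split them. Kashyap et al. [1] model this situation by $K$ traffic profiles with known probabilities. They ask for one path per demand, common to all profiles, that minimizes the average of the maximum link load. One of their algorithms solves the multi-path relaxation and then samples a path for each demand. Their main theorem (Theorem 4.1 of [1]) says that, for any fixed $p\in(0,1)$, this is an $O(\log(KN)/\log\log(KN))$-approximation with probability at least $p$. Here $N$ is the number of nodes, and all links have the same capacity.

In this paper, we prove that theorem by following the *overflow* of a link, the amount by which its load exceeds a threshold. In suitable units, raising the threshold from $r-1$ to $r$ divides the expected overflow by at least $r$. The expected overflow above $r$ is therefore at most $1/r!$, and it remains only to make $r!$ larger than the number of links. The paper makes the following contributions:

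- We prove the theorem of [1] from first principles. The probabilistic tools are linearity of expectation, the product rule for two independent variables, and Markov's inequality.
- With no additional step, the ratio improves to $O(\log N/\log\log N)$. Overflows are averaged over the profiles, whereas failure probabilities would be added up, so $K$ never enters.
- We correct the comparison with the multi-path optimum announced in the abstract of [1]. Without a further assumption it fails for every algorithm. We prove it whenever the multi-path cost is at least a constant fraction of the average largest demand, and in particular whenever that cost is bounded below by a positive constant.

### A. Related Work

Randomized rounding for one profile is due to Raghavan and Thompson [2]. Its standard analysis, found for example in [3], applies a Chernoff bound to each link and then takes a union bound. The proof in [1] does this for every pair of a link and a profile, using estimates on the Chernoff function from [4].

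There are other ways to obtain the tail estimate. When all demands are equal, one can count sets of $r$ demands that share a link, as for balls and bins [5]. Schmidt, Siegel and Srinivasan [6] treat unequal summands through elementary symmetric polynomials. Mulzer [7] surveys five proofs of the Chernoff bound, and Kuszmaul [8] gives a combinatorial one.

The closest work to ours is that of Arratia and Baxendale [9]. For a sum $S$ of independent $[0,1]$-valued variables, their Lemma 2.1 and Proposition 5.1 give $x\Pr[S\ge x]\le E[S]\Pr[S\ge x-1]$ by means of a size-bias coupling. Our lemma is their recursion with the overflow in place of the tail indicator, and we do not claim it as a new concentration inequality. We prove it without a coupling by leaving out one summand, a device familiar from Chen's work on Poisson approximation [10].

Two more ideas are borrowed. Bounding a maximum by a threshold plus the sum of the overflows appears in Lai and Robbins [11]. Adding up expected costs over scenarios, to get a ratio independent of their number, is used by Feuerstein et al. [12] for scheduling on two machines. Our contribution is the resulting proof of the routing theorem, together with the improvement and the correction above.

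Section II fixes the model, and Section III describes the relaxation. Section IV states the algorithm and the theorem. Section V discusses the multi-path benchmark and compares the proofs, and Section VI concludes. The Appendix contains the whole proof.

## II. Network Model and Problem Statement

We use the model of [1]. The network has $N\ge2$ nodes and $m\le N^2$ bidirectional links of equal capacity. There are $n$ demands, each with a source and a different destination reachable from it. Profile $k\in\{1,\dots,K\}$ has probability $p_k>0$ and gives demand $i$ the size $t_i^k\in[0,1]$.

A single-path routing assigns to each demand $i$ a simple path $P_i$ from its source to its destination. The load of link $l$ in profile $k$, and the cost of the routing, are

$$L_l^k=\sum_{i} t_i^k\,\mathbf 1[l\in P_i],\qquad W=\sum_k p_k\max_l L_l^k. \tag{1}$$

Let $\mathrm{OPT}$ be the least cost of a single-path routing. The largest demand of profile $k$, and its average over the profiles, are

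$$d_k=\max_i t_i^k,\qquad d=\sum_k p_kd_k\le 1.$$

A profile without traffic costs nothing under any routing. We omit such profiles from all sums and assume that at least one profile remains, so that every $d_k$ is positive. Under a single-path routing, the largest demand of a profile crosses some link whole. Hence

$$d\le \mathrm{OPT}. \tag{2}$$

## III. Linear Program for Multi-Path Routing

The relaxation in [1] replaces the path of demand $i$ by a unit flow $f_i$ from its source to its destination, with no flow leaving the destination. Write $f_i(l)$ for the sum of this flow over the two directions of link $l$. The linear program is

$$\text{Minimize }\sum_k p_ky_k\quad\text{s.t.}\quad\sum_i t_i^kf_i(l)\le y_k\quad\forall\, k,l. \tag{3}$$

Fix an optimal solution, with flows $f_i$, load bounds $y_k^*$ and value $y^*=\sum_kp_ky_k^*$. Every single-path routing gives a feasible solution of the same cost, so

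$$y^*\le\mathrm{OPT}. \tag{4}$$

## IV. Single-Path Routing by Randomized Rounding

By flow decomposition [13], a unit flow is a convex combination of simple source-destination paths plus a nonnegative combination of cycles. The algorithm decomposes each $f_i$ and discards the cycles. It then chooses $P_i$ with the probabilities given by the convex combination, independently for different demands. Thus $\Pr[l\in P_i]\le f_i(l)$, and Equation 3 gives

$$E[L_l^k]\le y_k^*\quad\forall\,k,l. \tag{5}$$

The implementation in [1] keeps the best of several trials. Its output is no worse than its first trial, so it suffices to analyze one trial.

*Theorem 4.1:* In the model of Section II, the cost $W$ of one trial of randomized rounding satisfies

$$\Pr\big[W>(r+1)(y^*+d)\big]\le \frac{m}{r!}\qquad\text{for every integer } r\ge1. \tag{6}$$

Consequently, for every fixed $p\in(0,1)$, the following hold with probability at least $p$.

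(a) $W\le O(\log N/\log\log N)\cdot\mathrm{OPT}$. In particular, the approximation ratio is $O(\log(KN)/\log\log(KN))$.

(b) If $d\le cy^*$ for a constant $c$, as is the case when $y^*\ge1/c$, then $W\le O(\log N/\log\log N)\cdot y^*$.

The implied constants depend only on $p$ and, in (b), on $c$.

The proof is in the Appendix. Part (a) contains Theorem 4.1 of [1].

## V. Discussion

### A. Comparison with the multi-path optimum

The abstract and Equation 14 of [1] assert the ratio relative to $y^*$ without any condition. To see that this is too strong, join two nodes by $N-2$ disjoint paths of two links each. Take one profile, with a single demand of size 1 between these two nodes. Splitting it evenly shows that $y^*\le1/(N-2)$, while every single-path routing costs 1. No algorithm can therefore achieve a ratio below $N-2$ relative to $y^*$.

The step at fault comes just before Equation 14 of [1], where an additive deviation is rewritten as a multiple of $y_k^*$. That step is valid when the $y_k^*$ are bounded below by a positive constant, a case covered by part (b). Part (a) needs no such assumption, because Equation 2 supplies a second lower bound on $\mathrm{OPT}$.

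### B. Comparison with other proofs

The proof in [1] imports three facts: the Chernoff bound, a monotonicity property that allows the mean to be replaced by an upper bound, and an asymptotic inversion of the Chernoff function in two regimes. The textbook version can shorten the last two. To be self-contained, it must still introduce an exponential moment, factor it, bound each factor by convexity, recombine the factors and choose the exponent. Equation 7 below replaces this derivation. It requires only an upper bound on the mean, and it leaves only a factorial to invert.

The balls-and-bins count is also short, but it does not cover unequal demands, since a lightly loaded link may carry very many small ones. The weighted count of [6] needs both an upper bound on the mean of a symmetric polynomial and a lower bound on its value when the load is large. The route through [9] first constructs a size-biased variable and a coupling. Equation 7 handles unequal demands directly, with no auxiliary construction. Moreover, each of these tail bounds, when followed by the union bound of [1], leaves $K$ in the ratio.

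## VI. Conclusion

With equal link capacities, the guarantee for randomized rounding over several traffic profiles follows from one recursion for the expected overflow. For any fixed success probability below one, the ratio to the optimal single-path routing is $O(\log N/\log\log N)$, however many profiles there are. The same order holds against the optimal multi-path routing when $d=O(y^*)$.

## Appendix

### Proof of Theorem 4.1

Write $z^+=\max\{z,0\}$. We first bound the overflow of a single sum.

*Lemma A.1:* Let $S=\sum_{i=1}^nX_i$, where the $X_i$ are independent with values in $[0,1]$, and suppose that $E[S]\le1$. Then $E[(S-r)^+]\le1/r!$ for every integer $r\ge0$.

*Proof:* The case $r=0$ is the hypothesis. For $r\ge1$,

$$
\begin{aligned}
r\,E[(S-r)^+]&\le\sum_iE\big[X_i\,(S-r)^+\big]\\
&\le\sum_iE[X_i]\;E\big[(S-X_i-r+1)^+\big]\\
&\le E\big[(S-r+1)^+\big].
\end{aligned}\tag{7}
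$$

The first inequality holds because $r\le S=\sum_iX_i$ wherever $(S-r)^+\ne0$. The second holds because $S\le S-X_i+1$, and $S-X_i$ is independent of $X_i$. The third holds because $S-X_i\le S$ and $\sum_iE[X_i]\le1$. Induction on $r$ completes the proof. $\square$

We now return to the routing. Measure the loads of profile $k$ in units of $M_k=y_k^*+d_k$, and put $M=\sum_kp_kM_k=y^*+d$. The scaled load $S_l^k=L_l^k/M_k$ is the sum over $i$ of the independent variables $t_i^k\mathbf 1[l\in P_i]/M_k\in[0,1]$. Its mean is at most 1 by Equation 5, so Lemma A.1 applies to it.

Since $\max_lS_l^k\le r+\sum_l(S_l^k-r)^+$, we have

$$W\le rM+Z,\qquad\text{where } Z=\sum_kp_kM_k\sum_l(S_l^k-r)^+. \tag{8}$$

The lemma gives $E[Z]\le Mm/r!$. By Markov's inequality, $\Pr[Z>M]\le m/r!$, which proves Equation 6.

It remains to choose $r$. Let $u=\ln(N^2/(1-p))>1$ and $r=\lceil4u/\ln u\rceil$. Then $r\ge\sqrt u$, because $\ln u\le2\sqrt u$. Also $(r!)^2=\prod_{j=1}^rj(r+1-j)\ge r^r$. Hence

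$$\ln r!\ \ge\ \frac r2\ln r\ \ge\ \frac{2u}{\ln u}\cdot\frac{\ln u}{2}=u,$$

and so $m/r!\le1-p$. With probability at least $p$, we therefore have $W\le(r+1)(y^*+d)$, where $r=O(\log N/\log\log N)$ for fixed $p$.

Equations 2 and 4 give $y^*+d\le2\,\mathrm{OPT}$, which proves (a). The form with $KN$ follows because $\log x/\log\log x$ is eventually increasing. Under the hypothesis of (b), we have $y^*+d\le(1+c)y^*$, which proves (b). $\square$
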